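\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Monotone Near-Zero-Sum Games:\\ A Short Proof Without a Minimax Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone near-zero-sum games lie between convex-concave minimax problems and monotone general-sum games. Luo, Stich, and Chatterjee proved that their gradient complexity approaches the zero-sum rate as the coupling part becomes flatter. That proof uses a gap function, a conversion between two notions of accuracy, and an optimal minimax solver quoted as a black box. We prove the same theorem in about two pages with none of these. The tools are one inequality for convex-concave functions and one potential with three terms, and the only result we import is the existence of an equilibrium. As a by-product, the same potential gives a faster rate with a single logarithm when the coupling part is convex and smooth on the whole space.
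\end{abstract}

\section{Introduction}

Monotone games \citep{rosen} are a standard setting in which gradient methods find Nash equilibria. Suppose that two players have $L$-smooth utilities and curvature parameters $\mu$ and $\nu$. Up to logarithms, variational inequality methods use $L/\min\{\mu,\nu\}$ gradient queries \citep{tseng}, whereas $L/\sqrt{\mu\nu}$ queries suffice if the game is zero-sum \citep{ljj,kg}. \citet{lsc} connected these rates through the class of $\delta$-near-zero-sum games and an algorithm called Iterative Coupling Linearization (ICL).

Their proof has three parts. They characterize equilibria by a gap function and use it to analyze the outer loop. They solve each subproblem with an optimal minimax method from the literature. They then analyze an extragradient step to turn the distance guarantee of that method into the variational guarantee that ICL requires. Most of the difficulty lies in the quoted method, which is the source of all the acceleration.

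\paragraph{Our contributions}
We give a short and complete proof of their main theorem, with the same outer algorithm, parameters, and bound.
\begin{itemize}
\item \textit{A shorter reduction.} The outer loop is analyzed directly from the first-order condition of the equilibrium. The inner loop returns a small residual, which certifies the required accuracy by the Cauchy--Schwarz inequality. The gap function and the conversion both disappear.
\item \textit{No black box.} The subproblems are solved by a single loop with constant parameters, a projected relative of the unconstrained method of \citet{zx}. Its analysis consists of adding three estimates.
\item \textit{A by-product.} Under a mild extra hypothesis, this loop can be run on the game itself. One logarithm is then saved, and $\sqrt{\delta/(\mu+\nu)}$ improves to $\delta/(\mu+\nu)$. The main proof does not depend on this result.
\end{itemize}

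\section{Definitions and previous results}

\subsection{Basic definitions}

Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces. Let $Z=X\times Y$ have diameter at most $D$, and write its points as $z=(x,y)$. Player~1 chooses $x$ to maximize $u_1$, and Player~2 chooses $y$ to maximize $u_2$. Both utilities are $L$-smooth on $Z$, meaning that their gradients are $L$-Lipschitz. A point $z^*$ is a \emph{Nash equilibrium} if neither player gains by deviating alone, and $z\in Z$ is \emph{$\epsilon$-accurate} if $\norm{z-z^*}^2\le\epsilon$. We take $0<\epsilon\le D^2$, since otherwise every point qualifies. Only gradient queries are counted.

\paragraph{Notations}
The projection onto $Z$ is $\Pi$, and the two blocks of a vector $d$ are $d_x$ and $d_y$. Inside $\cO(\cdot)$, $\log$ stands for $\max\{1,\log\}$. A differentiable function $\phi$ on $Z$ is an \emph{$(\alpha,\beta)$-saddle function} if it is $\alpha$-strongly convex in $x$ and $\beta$-strongly concave in $y$. Its \emph{operator} is $G_\phi=(\nabla_x\phi,-\nabla_y\phi)$. Following \citet{lsc}, put
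\[
g=-\tfrac12(u_1+u_2),\qquad h=\tfrac12(u_2-u_1),\qquad F=-(\nabla_xu_1,\nabla_yu_2)=\nabla g+G_h .
\]
The coupling part $g$ and the zero-sum part $h$ are $L$-smooth.

\subsection{Problem class}

We consider \emph{strongly monotone $\delta$-near-zero-sum games}, which are defined by two conditions.

\begin{assumption}[Zero-sum part]\label{as:h}
$h$ is a $(\mu,\nu)$-saddle function, where $\mu,\nu\in(0,L]$.
\end{assumption}

\begin{assumption}[Coupling part]\label{as:g}
$g$ is jointly convex and $\delta$-smooth, where $\delta\in[0,L]$.
\end{assumption}

Write $m=\min\{\mu,\nu\}$. We use the existence theorem of \citet{rosen}: a game with nonempty compact convex strategy sets has a Nash equilibrium if each utility is continuous and is concave in its owner's strategy. Thus saddle functions have saddle points, and our game has an equilibrium $z^*$. The first-order conditions of the two players give
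\begin{equation}\label{eq:nash}
\lin{F(z^*),z-z^*}\ge0\qquad\text{for all }z\in Z .
\end{equation}

\subsection{Previous results}

Extragradient methods go back to \citet{korpelevich}, and their linear rate depends only on the smaller modulus. \citet{ljj} showed how to benefit from the larger modulus in general zero-sum games, and \citet{kg} removed the excess logarithms. We record both rates for comparison. Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[\citealp{tseng}]\label{prop:tseng}
Under Assumptions~\ref{as:h} and~\ref{as:g}, $\cO\big(\frac Lm\log\frac{D^2}\epsilon\big)$ gradient queries suffice to compute an $\epsilon$-accurate point.
\end{proposition}

\begin{proposition}[\citealp{kg}]\label{prop:kg}
If $g=0$ and $h$ is an $L$-smooth $(\mu,\nu)$-saddle function on the whole space, then $\cO\big(\frac L{\sqrt{\mu\nu}}\log\frac{D^2}\epsilon\big)$ gradient queries suffice.
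\end{proposition}

Proposition~\ref{prop:kg} is the type of black box that \citet{lsc} invoke. Its proof reformulates the problem through a partial conjugate, applies an inexact accelerated proximal point method, and computes each proximal step by an anchored extragradient loop. With this solver, ICL has three nested loops. \citet{zx} recently obtained nearly the same rate with one loop, but for unconstrained problems, so their theorem does not cover the subproblems of ICL.

\section{Algorithm and convergence analysis}

Sections~\ref{sec:alg} and~\ref{sec:conv} treat the main theorem, and Section~\ref{sec:direct} states the by-product. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Algorithm}\label{sec:alg}

\paragraph{Residuals}
Call $\xi=(r,s)$ a \emph{residual} of an operator $G$ at $z\in Z$ if $\xi-G(z)$ is normal to $Z$ at $z$, that is,
\begin{equation}\label{eq:res}
\lin{G(z),z-z'}\le\lin{\xi,z-z'}\qquad\text{for all }z'\in Z .
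\end{equation}
The vector $G(z)$ is always a residual, and $0$ is a residual of $G_\phi$ at a saddle point of $\phi$. The next lemma is our only use of the convex-concave structure, apart from existence.

\begin{lemma}[Two-point inequality]\label{lem:two}
Let $\phi$ be an $(\alpha,\beta)$-saddle function, and let $\xi=(r,s)$ and $\xi'=(r',s')$ be residuals of $G_\phi$ at $z$ and $z'$. Then
\begin{align}
\phi(z)-\phi(z')&\le\lin{r,x-x'}-\lin{s',y-y'}-\tfrac\alpha2\norm{x-x'}^2-\tfrac\beta2\norm{y-y'}^2,\label{eq:two}\\
\lin{\xi-\xi',z-z'}&\ge\alpha\norm{x-x'}^2+\beta\norm{y-y'}^2.\label{eq:mono}
\end{align}
\end{lemma}

\paragraph{Algorithm description}
Algorithm~\ref{alg:icl} is ICL with the parameters chosen by \citet{lsc}:
\[
\eta=\frac1{\max\{\delta,m\}},\qquad \theta=\frac m{\eta^{-1}+m},\qquad \tau=\frac{\theta\epsilon}{4\eta}.
\]
We solve its subproblems with Algorithm~\ref{alg:inner}. This is an extragradient method in which the player with the smaller modulus, taken to be $x$, is pulled weakly toward an anchor $v$. The anchor takes long steps against that player's residual, and the vector $w$ predicts the next displacement. An iteration costs two evaluations of $G$, both in $Z$. Line~\ref{line:step} amounts to one projection onto $X$ and one onto $Y$.

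\begin{algorithm}[ht]
\caption{Iterative Coupling Linearization \citep{lsc}}\label{alg:icl}
\begin{algorithmic}[1]
\Require $z_0\in Z$.
\For{$t=0,1,\dots,T-1$}
\State $\phi_t(z)=h(z)+\lin{\nabla_xg(z_t),x}-\lin{\nabla_yg(z_t),y}+\frac1{2\eta}\norm{x-x_t}^2-\frac1{2\eta}\norm{y-y_t}^2$
\State Choose any $z_{t+1}\in Z$ with $\lin{G_{\phi_t}(z_{t+1}),z_{t+1}-z}\le\tau$ for all $z\in Z$.\label{line:sub}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Extragradient with one moving anchor}\label{alg:inner}
\begin{algorithmic}[1]
\Require A $\frac12$-Lipschitz operator $G$, parameters $a,c>0$, and $z^0\in Z$. Set $v^0=x^0$ and $w^0=\xi^0=0$.
\For{$k=0,1,\dots$}
\State $v^{k+1}=v^k-\frac ca\,r^k$, where $\xi^k=(r^k,s^k)$
\State $\hat z^k=\Pi(z^k+w^k)$
\State $z^{k+1}=\arg\min_{z\in Z}\ \lin{G(\hat z^k),z}+\frac12\norm{z-z^k}^2+\frac a2\norm{x-v^{k+1}}^2$\label{line:step}
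\State $w^{k+1}=z^{k+1}-z^k+G(\hat z^k)-G(z^{k+1})$
\State $\xi^{k+1}=\big(a(v^{k+1}-x^{k+1}),\,0\big)-w^{k+1}$\label{line:xi}
\EndFor
\end{algorithmic}
\end{algorithm}

The gradient at $z^{k+1}$ of the objective in line~\ref{line:step} equals $G(z^{k+1})-\xi^{k+1}$. Hence the optimality condition of that line says exactly that \emph{$\xi^k$ is a residual of $G$ at $z^k$ for every $k\ge1$}.

\paragraph{Potential function}
For a saddle function $\phi$ with saddle point $z^\circ$, define
\begin{equation}\label{eq:V}
V^k=\norm{w^k}^2+a^2\norm{v^k-x^\circ}^2+4c\,\big(\phi(z^k)-\phi(z^\circ)\big).
\end{equation}
Our bounds on the decrease of these three terms contain the product $\lin{r^k,x^{k+1}-x^k}$ with coefficients $2c$, $2c$, and $-4c$, so it cancels. Strong concavity pays for the increase of $\phi$ caused by $y$ as long as $c\lesssim\beta$. Strong convexity makes the anchor term decay as long as $a^2\lesssim c\alpha$. Together these allow the rate $a\asymp\sqrt{\alpha\beta}$.

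\subsection{Convergence analysis}\label{sec:conv}

\begin{lemma}[Descent lemma]\label{lem:descent}
Let $\phi$ be a $\frac12$-smooth $(\alpha,\beta)$-saddle function with $0<\alpha\le\beta\le\frac12$. Run Algorithm~\ref{alg:inner} with $G=G_\phi$, $c=\beta/4$, and $a=\sqrt{\alpha\beta}/8$. Then for all $k\ge1$,
\[
V^{k+1}\le\big(1-\tfrac a2\big)V^k\qquad\text{and}\qquad\norm{\xi^k}^2\le4V^k .
\]
\end{lemma}

By \eqref{eq:res}, a small residual is all that line~\ref{line:sub} of ICL needs.

\begin{lemma}[Inner loop complexity]\label{lem:inner}
Let $\phi$ be an $\ell$-smooth $(\alpha,\beta)$-saddle function with $\alpha,\beta\in(0,\ell]$, and let $\tau>0$. With $\cO\big(\frac\ell{\sqrt{\alpha\beta}}\log\frac{\ell D^2}\tau\big)$ evaluations of $\nabla\phi$, one can compute $z\in Z$ such that $\lin{G_\phi(z),z-z'}\le\tau$ for all $z'\in Z$.
\end{lemma}

\begin{lemma}[Outer loop convergence]\label{lem:outer}
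Under Assumptions~\ref{as:h} and~\ref{as:g}, every run of Algorithm~\ref{alg:icl} satisfies $\norm{z_t-z^*}^2\le(1-\theta)^tD^2+\epsilon/2$.
\end{lemma}

Multiplying the two counts gives the theorem.

\begin{theorem}[Main theorem of \citealp{lsc}]\label{thm:main}
Under Assumptions~\ref{as:h} and~\ref{as:g}, the iterate $z_T$ of Algorithm~\ref{alg:icl} is an $\epsilon$-accurate Nash equilibrium for every $T\ge\frac1\theta\log\frac{2D^2}\epsilon$. The first such iterate can be computed with
\[
\cO\left(\left(\frac L{\sqrt{\mu\nu}}+\frac L{\min\{\mu,\nu\}}\min\left\{1,\sqrt{\frac\delta{\mu+\nu}}\right\}\right)\log\left(\frac{LD^2}{\min\{\mu,\nu\}\,\epsilon}\right)\log\left(\frac{D^2}\epsilon\right)\right)
\]
gradient queries.
\end{theorem}

\begin{remark}[If the black box is granted]
A reader who accepts an optimal minimax solver, as the original proof does, can skip Algorithm~\ref{alg:inner} and Lemma~\ref{lem:descent}. Scale so that $G=G_\phi$ is $\frac12$-Lipschitz, and let the solver return $\bar z\in Z$ with $\norm{\bar z-z^\circ}\le\rho$. At $z=\Pi(\bar z-G(\bar z))$, the vector $\xi=\bar z-z+G(z)-G(\bar z)$ is a residual. Since $z^\circ=\Pi(z^\circ-G(z^\circ))$, we have $\norm{z-z^\circ}\le\frac32\rho$, and so $\norm\xi\le\frac32\norm{z-\bar z}\le4\rho$. Taking $\rho=\tau/(4D)$ gives Lemma~\ref{lem:inner}. These lines replace the extragradient conversion in \citet[Appendix~B]{lsc}, so the proof is shorter whether or not the solver is counted.
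\end{remark}

\subsection{A faster rate without the outer loop}\label{sec:direct}

The potential \eqref{eq:V} can also absorb the coupling part directly.

\begin{proposition}\label{prop:direct}
Let Assumptions~\ref{as:h} and~\ref{as:g} hold, and suppose that $g$ is defined, convex, and $\delta$-smooth on the whole ambient space. Then an $\epsilon$-accurate Nash equilibrium can be computed with
\[
\cO\left(\left(\frac L{\sqrt{\mu\nu}}+\frac Lm\min\left\{1,\frac\delta{\mu+\nu}\right\}\right)\log\frac{LD^2}{m\epsilon}\right)
\]
gradient queries. In particular, the leading factor is $\cO(L/\sqrt{\mu\nu})$ whenever $\delta\le\sqrt{\mu\nu}$.
\end{proposition}

\paragraph{Technical novelty}
The problem class, ICL, and Theorem~\ref{thm:main} are due to \citet{lsc}. Our Lemma~\ref{lem:outer} is their outer estimate with the gap function removed, and the final multiplication is theirs. The closest precedent for Lemma~\ref{lem:descent} is \citet{zx}. They add damped momentum to the weaker player in an extragradient method, with parameters of the same orders as ours. Their potential also combines a function value with squared directions and distances. What we add is the formulation through an anchor and residuals. In it, the constraints need no separate treatment, the cross terms cancel exactly, and the argument extends to non-zero-sum games.

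\section{Conclusions, limitations, and future work}

The complexity theorem for monotone near-zero-sum games, including the accelerated zero-sum rate on which it rests, follows from one two-point inequality and one potential. Two limitations remain: (a)~we have not optimized the constants; and (b)~Proposition~\ref{prop:direct}, unlike Theorem~\ref{thm:main}, makes an assumption on $g$ outside $Z$. We prove no lower bound, and it would be interesting to know whether the term $L\delta/(\mu\nu)$ in that proposition is necessary.

\appendix

\section{Related work}

\paragraph{Splitting}
ICL is an inexact forward--backward method \citep{lm} for the sum $\nabla g+G_h$. The proof of Lemma~\ref{lem:outer} is the usual argument for such methods.

\paragraph{Anchors and residuals}
Anchored extragradient methods are due to \citet{yr}, and \citet{acs} let the anchor move along the operator. Our anchor plays the role of the long-step sequence in accelerated gradient methods \citep{nesterov}. Reusing the last normal vector in the predictor, and measuring progress by a residual, appear in \citet[Algorithm~3]{kg} and \citet{coz}. \citet{zzxd} combine normal vectors with damped momentum for nonconvex--concave problems.

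\section{Proof details}\label{app:proofs}

\subsection{Proof for the result in Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Use strong convexity at $z$ and strong concavity at $z'$, and in each case apply \eqref{eq:res} with the test point $(x',y)$:
\begin{align*}
\phi(z)-\phi(x',y)&\le\lin{r,x-x'}-\tfrac\alpha2\norm{x-x'}^2,\\
\phi(x',y)-\phi(z')&\le-\lin{s',y-y'}-\tfrac\beta2\norm{y-y'}^2 .
\end{align*}
The sum is \eqref{eq:two}. Adding \eqref{eq:two} to its copy with $z$ and $z'$ exchanged gives \eqref{eq:mono}.
\end{proof}

\subsection{Proofs for the results in Section~\ref{sec:conv}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The parameters satisfy
\begin{equation}\label{eq:par}
2a\le c\le\tfrac18,\qquad 2a^2\le c\alpha .
\end{equation}
Translate so that $z^\circ=0$ and $\phi(0)=0$. Omit the index $k$, write $+$ for $k+1$, and put
\[
d=z^+-z,\qquad e=w-d,\qquad p=r+e_x,\qquad M=\lin{\xi^+-\xi,d}\ge0 .
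\]
Line~\ref{line:xi} of Algorithm~\ref{alg:inner} and the update $av^+=av-cr$ give
\begin{equation}\label{eq:id}
w-w^+=\xi^+-\xi+(ad_x+cr,\,0),\qquad av=ax+d_x+p .
\end{equation}
Since $\Pi$ is nonexpansive and fixes $z^+$,
\begin{equation}\label{eq:err}
\norm{w^+-d}=\norm{G(\hat z)-G(z^+)}\le\tfrac12\norm{z+w-z^+}=\tfrac12\norm e .
\end{equation}

\emph{First term of $V$.} By \eqref{eq:id} and \eqref{eq:err},
\begin{equation}\label{eq:A}
\begin{aligned}
\norm w^2-\norm{w^+}^2&=\norm e^2-\norm{w^+-d}^2+2\lin{w-w^+,d}\\
&\ge\tfrac34\norm e^2+2M+2a\norm{d_x}^2+2c\lin{r,d_x}.
\end{aligned}
\end{equation}

\emph{Second term.} Inequality \eqref{eq:two} for the pair $(z,0)$ gives $\lin{r,x}\ge\phi(z)+\frac\alpha2\norm x^2$. Also $2\lin{r,p}=\norm r^2+\norm p^2-\norm{e_x}^2$ and $c^2\le c$. Hence
\begin{equation}\label{eq:B}
\begin{aligned}
\norm{av}^2-\norm{av^+}^2&=2c\lin{r,ax+d_x+p}-c^2\norm r^2\\
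&\ge2ac\,\phi(z)+ac\alpha\norm x^2+c\norm p^2-c\norm e^2+2c\lin{r,d_x}.
\end{aligned}
\end{equation}

\emph{Third term.} Inequality \eqref{eq:two} for the pair $(z^+,z)$ gives
\[
\phi(z^+)-\phi(z)\le\lin{r^+,d_x}-\lin{s,d_y}=M+\lin{r,d_x}-\lin{s^+,d_y}.
\]
As $-s^+=w^+_y$, \eqref{eq:err} gives $-\lin{s^+,d_y}\le\norm{d_y}^2+\frac12\norm e\norm{d_y}\le\frac54\norm{d_y}^2+\frac14\norm e^2$. Thus
\begin{equation}\label{eq:C}
4c\big(\phi(z)-\phi(z^+)\big)\ge-4cM-5c\norm{d_y}^2-c\norm e^2-4c\lin{r,d_x}.
\end{equation}

Add \eqref{eq:A}, \eqref{eq:B}, and \eqref{eq:C}. The products $\lin{r,d_x}$ cancel, and $c\le\frac18$ leaves
\[
V-V^+\ge\tfrac12\norm e^2+2a\norm{d_x}^2+c\norm p^2+ac\alpha\norm x^2+2ac\,\phi(z)+\tfrac32M-5c\norm{d_y}^2 .
\]
On the other hand, $\norm w^2\le2\norm d^2+2\norm e^2$ and $\norm{av}^2\le2\norm{d_x}^2+4\norm p^2+4a^2\norm x^2$, so
\[
\tfrac a2V\le a\norm e^2+2a\norm{d_x}^2+2a\norm p^2+2a^3\norm x^2+2ac\,\phi(z)+a\norm{d_y}^2 .
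\]
Comparing term by term with the help of \eqref{eq:par}, we obtain
\begin{equation}\label{eq:key}
\big(1-\tfrac a2\big)V-V^+\ge\tfrac32M-6c\norm{d_y}^2 .
\end{equation}
By \eqref{eq:mono}, $M\ge\beta\norm{d_y}^2=4c\norm{d_y}^2$. This proves the first claim.

For the second claim, \eqref{eq:two} for the pair $(0,z)$ gives
\begin{equation}\label{eq:low}
\phi(z)\ge\tfrac\alpha2\norm x^2+\tfrac\beta2\norm y^2-\lin{s,y}\ge\tfrac\alpha2\norm x^2-\tfrac1{2\beta}\norm s^2 .
\end{equation}
Since $\norm s\le\norm w$, $4c=\beta$, and $2c\alpha\ge a^2$, it follows that $V\ge\frac12\norm w^2+\norm{av}^2+\norm{ax}^2$. By line~\ref{line:xi} and the Cauchy--Schwarz inequality, $\norm\xi^2\le(\norm w+\norm{av}+\norm{ax})^2\le(2+1+1)V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Exchanging the players and negating $\phi$ only reorders the blocks of $G_\phi$, so assume $\alpha\le\beta$. The statement is unchanged when $\phi$ and $\tau$ are divided by $2\ell$, so assume $\ell=\frac12$. Run Algorithm~\ref{alg:inner} as in Lemma~\ref{lem:descent}. The first iteration gives $v^1=x^0$, $\norm{w^1}\le\frac32D$, and $\norm{\xi^1}\le2D$. By \eqref{eq:two}, $\phi(z^1)-\phi(z^\circ)\le\lin{r^1,x^1-x^\circ}\le2D^2$, so $V^1\le(\frac94+a^2+1)D^2\le4D^2$. Now \eqref{eq:res} and Lemma~\ref{lem:descent} give, for all $z'\in Z$,
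\[
\lin{G_\phi(z^k),z^k-z'}\le D\norm{\xi^k}\le4D^2\big(1-\tfrac a2\big)^{(k-1)/2}.
\]
This is at most $\tau$ after $\cO\big(\frac1a\log\frac{D^2}\tau\big)$ iterations, and $a=\sqrt{\alpha\beta}/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Put $R_t=\norm{z_t-z^*}^2$ and $d=z_{t+1}-z_t$, so that $G_{\phi_t}(z_{t+1})=\nabla g(z_t)+G_h(z_{t+1})+d/\eta$. Take $z=z^*$ in line~\ref{line:sub} of Algorithm~\ref{alg:icl}, subtract \eqref{eq:nash} with $z=z_{t+1}$, and apply \eqref{eq:mono} to $h$:
\[
\lin{\nabla g(z_t)-\nabla g(z^*),z_{t+1}-z^*}+mR_{t+1}+\tfrac1{2\eta}\big(R_{t+1}-R_t+\norm d^2\big)\le\tau .
\]
The first term is at least $-\frac\delta2\norm d^2$, because Assumption~\ref{as:g} gives
\[
\lin{\nabla g(z^*),z_{t+1}-z^*}\le g(z_{t+1})-g(z^*)\le\lin{\nabla g(z_t),z_{t+1}-z^*}+\tfrac\delta2\norm d^2 .
\]
Since $\delta\le1/\eta$, we get $(1+2\eta m)R_{t+1}\le R_t+\theta\epsilon/2$. As $1-\theta=1/(1+\eta m)$, this implies $R_{t+1}\le(1-\theta)R_t+\theta\epsilon/2$. The claim follows by induction from $R_0\le D^2$.
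\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Accuracy follows from Lemma~\ref{lem:outer}. For the count, let $\lambda=1/\eta=\max\{\delta,m\}\le L$. Each $\phi_t$ is a $2L$-smooth $(\mu+\lambda,\nu+\lambda)$-saddle function, and $\tau=\frac{m\lambda\epsilon}{4(m+\lambda)}\ge\frac{m\epsilon}8$. By Lemma~\ref{lem:inner}, one outer iteration costs $\cO\big(\frac L{\sqrt{(\mu+\lambda)(\nu+\lambda)}}\log\frac{LD^2}{m\epsilon}\big)$ queries, including the one for $\nabla g(z_t)$. There are $\cO\big(\frac{m+\lambda}m\log\frac{D^2}\epsilon\big)$ outer iterations. Since $m\le\lambda\le m+\delta$, the product of the two leading factors is
\[
\frac Lm\sqrt{\frac{m+\lambda}{\max\{\mu,\nu\}+\lambda}}
\le\frac Lm\min\left\{1,\sqrt{\frac{2m+\delta}{\mu+\nu}}\right\}
\le\frac{\sqrt2\,L}{\sqrt{\mu\nu}}+\frac Lm\min\left\{1,\sqrt{\frac\delta{\mu+\nu}}\right\}.\qedhere
\]
\end{proof}

\subsection{Proof for the result in Section~\ref{sec:direct}}

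\begin{proof}[Proof of Proposition~\ref{prop:direct}]
By symmetry assume $\mu\le\nu$. Scale the utilities so that $L=\frac14$, which makes $F$ $\frac12$-Lipschitz. Put
\[
\kappa=\min\Big\{\sqrt{\tfrac\nu{4\mu}},\ \tfrac\nu{128\delta}\Big\},
\]
where $\nu/0=\infty$. It suffices to prove the bound $\cO\big(\frac1{\mu\max\{1,\kappa\}}\log\frac{D^2}{\mu^2\epsilon}\big)$. For $\kappa<2$ this follows from Proposition~\ref{prop:tseng}. For $\kappa\ge2$, run Algorithm~\ref{alg:inner} with $G=F$, $a=\kappa\mu/2$, and $c=\kappa a$. Then $c\le\nu/8$, $\delta\le\nu/4$, and \eqref{eq:par} holds with $\alpha=\mu$.

Translate so that $z^*=0$, and let $b=\nabla g(0)$. Subtracting $\lin{b,z}$ from $g$ and adding $\lin{b_x,x}-\lin{b_y,y}$ to $h$ leaves $F$ unchanged. In the analysis we may therefore assume $\nabla g(0)=0$ and $g(0)=h(0)=0$. Write $\gamma=\nabla_yg(z)$. The function $g$ is $\delta$-smooth on the whole space and has minimum $0$, so $\norm\gamma^2\le2\delta g(z)$ \citep[Theorem~2.1.5]{nesterov}.

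Let $\phi=g+h$, which is a $(\mu,\nu-\delta)$-saddle function, and define $V$ by \eqref{eq:V} with $z^\circ=0$. If $\xi=(r,s)$ is a residual of $F$ at $z$, then $(r,s-2\gamma)$ is a residual of $G_\phi$, and $\xi-\nabla g(z)$ is a residual of $G_h$. At the origin, $0$ is a residual of all three operators. We use the notation from the proof of Lemma~\ref{lem:descent}. Inequality \eqref{eq:mono} for $h$ and the monotonicity of $\nabla g$ give $M\ge\nu\norm{d_y}^2$ and $\norm\xi\ge\mu\norm z$. Inequality \eqref{eq:low} for $h$ gives
\[
h(z)\ge\tfrac\mu2\norm x^2-\tfrac1{2\nu}\norm{s-\gamma}^2\ge\tfrac\mu2\norm x^2-\tfrac1\nu\norm s^2-\tfrac12g(z),
\]
and therefore
\[
V\ge\tfrac12\norm w^2+\norm{av}^2+\norm{ax}^2+2c\,g(z)\ge\tfrac14\norm\xi^2+2c\,g(z).
\]

Estimates \eqref{eq:A} and \eqref{eq:B} hold as before. The right side of \eqref{eq:C} gains the term $-8c\lin{\gamma,d_y}$, because $s-2\gamma$ replaces $s$ in \eqref{eq:two}. Hence \eqref{eq:key} becomes
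\[
\big(1-\tfrac a2\big)V-V^+\ge\tfrac\nu2\norm{d_y}^2-8c\lin{\gamma,d_y}\ge-\frac{32c^2}\nu\norm\gamma^2\ge-\frac{32c\delta}\nu V\ge-\frac a4V .
\]
As in the proof of Lemma~\ref{lem:inner}, $V^1\le4D^2$. Thus $\mu^2\norm{z^k-z^*}^2\le\norm{\xi^k}^2\le16D^2(1-\frac a4)^{k-1}$, which gives the bound since $a=\kappa\mu/2$.
\end{proof}

\end{document}
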